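\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\cset}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Cor}{\mathcal{C}_{AB}}
\newcommand{\bCor}{\bar{\mathcal{C}}_{AB}}
\newcommand{\HESS}{\mathrm{Hess}\,}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\title[A leave-one-out proof for random feature potentials]{A leave-one-out proof of convergence rates for random feature potentials in molecular dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Plech\'a\v{c}, Sandberg and Szepessy proved that a random Fourier feature potential with $K$ nodes, trained on $J$ Gibbs samples, reproduces correlation observables with expected error $\mathcal O\big((K^{-1}+J^{-1/2})^{1/2}\big)$. We give a short proof, based on adding one point to the training set and on Gr\"onwall's inequality. It bounds the root mean square error, uses fewer hypotheses and does not need the quartic penalty. With weaker regularization the same proof gives the rate $\mathcal O\big((K^{-1}+J^{-1})^{1/2}\big)$.
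\end{abstract}

\maketitle

\section{Random feature potentials for Hamiltonian systems}

A molecular dynamics simulation becomes much cheaper when the ab initio potential is replaced by a network fitted to energies and forces. Huang, Plech\'a\v{c}, Sandberg and Szepessy \cite{HPSS} estimated the resulting error in time correlations for random Fourier feature networks. This note gives a simpler proof of their main result, \cite[Theorem 1.1]{HPSS}, and keeps their notation.

The state $z=(x,p)\in\rset^{3n}\times\rset^{3n}$ of $n$ unit mass particles in a potential $V\in\mathcal C^1(\rset^{3n})$ evolves by
\[
\dot x_t=p_t\,,\qquad \dot p_t=-\nabla V(x_t)\,,
\]
and $z_t=z_t(z_0)$ is the solution starting from $z_0$. At inverse temperature $\beta>0$ the Gibbs probability density is $\mu(z):=Z^{-1}e^{-\beta(|p|^2/2+V(x))}$, with position marginal $\mu_x$. Two functions $A,B:\rset^{6n}\to\rset$ have the correlation observable
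\[
\Cor(t):=\int_{\rset^{6n}}A(z_t)\,B(z_0)\,\mu(z_0)\dd z_0\,.
\]

Only the inner part of $V$ is learned. Fix radii $0<R_{-1}<R_0<R_1$ and smooth functions $\chi_0,\chi_1$ with $\chi_j=1$ for $|x|<R_{j-1}$ and $\chi_j=0$ for $|x|>R_j$. Set
\[
v:=\chi_1V\,,\qquad v_e:=(1-\chi_0)V\,.
\]
Then $V=\chi_0v+v_e$, because $\chi_0\chi_1=\chi_0$. Frequencies $\omega_1,\dots,\omega_K\in\rset^{3n}$ and amplitudes $\eta\in\cset^K$ determine a network and an approximate potential,
\[
\bar v(x;\eta):=\sum_{k=1}^K\eta_ke^{\ii\omega_k\cdot x}\,,\qquad
\bar v_r:=\chi_0\,\mathrm{Re}\,\bar v+v_e\,.
\]
Using $\bar v_r$ in place of $V$ defines the path $\bar z_t=(\bar x_t,\bar p_t)$ from $z_0$, the density $\bar\mu$ with normalization $\bar Z$, and the observable $\bCor(t)$.

To describe the training, fix weights $\alpha_1,\alpha_2>0$ and write $Dh:=(\sqrt{\alpha_1}\,h,\sqrt{\alpha_2}\,\nabla h)$. The energy and force errors form one residual vector,
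\[
r(x,\eta):=D\bar v(x;\eta)-Dv(x)\in\cset^{1+3n}\,.
\]
Draw $\omega_1,\dots,\omega_K$ from a probability density $\rho$ and $x_1,\dots,x_J$ from $\mu_x$, all independently. The trained amplitudes $\eta^\circ$ minimize
\begin{equation}\label{opt}
F(\eta):=\frac1J\sum_{j=1}^J|r(x_j,\eta)|^2+\Reg(\eta)
\end{equation}
over $\cset^K$, where
\[
\Reg(\eta):=\lambda_1\|\eta\|_2^2+\lambda_2\|\eta\|_2^4+\lambda_3P(\eta)\,,\qquad
P(\eta):=\max\big(\|\eta\|_1-\tilde C,0\big)\,,
\]
and $\tilde C$ is a sufficiently large constant. We write $\E_\omega$, $\E_{\{x_j\}}$ and $\E$ for the expectation over the frequencies, the data, and both. Finally, let
\[
\widehat v(\omega):=\frac1{(2\pi)^{3n}}\int v(x)e^{-\ii\omega\cdot x}\dd x\,,\quad
N:=\int|\widehat v(\omega)|\sqrt{1+|\omega|^2}\dd\omega\,,\quad
\rho_*(\omega):=\frac{|\widehat v(\omega)|\sqrt{1+|\omega|^2}}{N}\,.
\]

\begin{theorem}\label{thm}
Suppose that, for some constant $C$,
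\begin{description}
\item[{\rm (i)}] $\|\HESS v_e\|_{L^\infty}+\int e^{-\beta v_e(x)}\dd x\le C$,
\item[{\rm (ii)}] $N\le C$,
\item[{\rm (iii)}] $\|A\|_{L^\infty}+\|\nabla_zA\|_{L^\infty}+\|B\|_{L^\infty}\le C$, \ $\rho_*\le C\rho$, \ and \ $\int|\omega|^4\rho(\omega)\dd\omega\le C$.
\end{description}
Let $\tilde C\ge CN$, $\lambda_1\ge K/J$, $\lambda_2\ge0$ and $\lambda_3=1$. Then, for each fixed $t\ge0$, the trained network satisfies
\begin{equation}\label{main}
\E\big[|\Cor(t)-\bCor(t)|^2\big]=\mathcal O\Big(\frac1K+\frac{\lambda_1}K+\frac{\lambda_2}{K^2}\Big)\,.
\end{equation}
In particular, for $\lambda_1=KJ^{-1/2}$ and $\lambda_2=K^2J^{-1/2}$,
\begin{equation}\label{original}
\big|\Cor(t)-\E[\bCor(t)]\big|=\mathcal O\big((K^{-1}+J^{-1/2})^{1/2}\big)\,.
\end{equation}
\end{theorem}

Here and below, implied constants depend only on $C,\tilde C,\alpha_1,\alpha_2,\beta,\chi_0$ and $t$. The estimate \eqref{original} is \cite[Theorem 1.1]{HPSS}, where $\nabla v_e$ and the Hessian of $A$ are also assumed bounded. The requirement that $\tilde C$ be sufficiently large is specified in \cite[Section 4.1]{HPSS} as $\tilde C>C\|\widehat v\,(1+|\omega|^2)\|_{L^1}$, which implies our condition $\tilde C\ge CN$. Thus Theorem~\ref{thm} contains that result. It also allows $\lambda_1=K/J$ and $\lambda_2=0$, for which \eqref{main} becomes $\mathcal O(K^{-1}+J^{-1})$.

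The only earlier proof of \eqref{original} that we know is the one in \cite{HPSS}. It expands the difference between test and training error in powers of $\eta$, estimates the sampling variance of each coefficient, and absorbs the resulting terms in the quadratic and quartic penalties. The observables are then treated by a transport equation, the linearized flow, and a pointwise estimate of $\mu-\bar\mu$. The bounds for random feature ridge regression in \cite{LN,RuRo} assume bounded features and a purely quadratic penalty, so they do not apply directly to \eqref{opt}. Two-point statistics of learned It\^o diffusions are estimated in \cite{ZHL}.

The main simplification here is that no sampling fluctuation of the data has to be estimated. By convexity, the residual at a test point is at most a constant times what it would be had that point been used for training. By symmetry, the latter residual is on average a training error. This is the leave-one-out method of Zhang \cite{Zhang}, a relative of the stability arguments in \cite{BE,SST}. Mourtada and Rosasco \cite{MR} obtain the same kind of multiplicative bound for ridge regression. We adapt the method to vector residuals, a nonsmooth penalty and unbounded random frequencies. For the observables, one exact identity and Gr\"onwall's inequality suffice.

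From \cite{HPSS} we retain the splitting into a path error and a sampling error, the use of the invariance of $\bar\mu$, and the use of $P$ to keep $\bar v$ bounded. We also use the same Monte Carlo comparison network, an idea going back to \cite{Barron,RaRe}. No result from any of these papers is assumed.

Section~\ref{sec_tools} derives the identity for the observables and states the generalization estimate. Section~\ref{sec_proof} proves the two theorems.

\section{The two tools for the proof}\label{sec_tools}

\subsection{An error representation for the observables}
We first check that the dynamics are well defined. With $M:=CN$, assumption (iii) gives
\begin{equation}\label{dom}
|\widehat v(\omega)|\sqrt{1+|\omega|^2}\le M\rho(\omega)\,.
\end{equation}
Hence $\int|\widehat v|(1+|\omega|^2)\dd\omega\le M\int\sqrt{1+|\omega|^2}\,\rho\dd\omega=\mathcal O(1)$, so $v$ and its first two derivatives are bounded. By (i), the vector field $(p,-\nabla V(x))$ then has a Lipschitz constant $\Lambda=\mathcal O(1)$. For any frequencies and amplitudes, the potential error
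\begin{equation}\label{W}
W:=\bar v_r-V=\chi_0\,\mathrm{Re}(\bar v-v)
\end{equation}
is $\mathcal C^2$ with compact support. Therefore both flows exist for all times, and $Z$ and $\bar Z$ are finite. A Hamiltonian flow with Lipschitz vector field conserves energy and, by Liouville's theorem, volume. Thus $z_0\mapsto\bar z_s$ preserves $\bar\mu$.

The function $G(z_0):=A(z_t)B(z_0)-\Cor(t)$ has mean zero under $\mu$, and $\mu$ is a constant multiple of $e^{\beta W}\bar\mu$. So $\int Ge^{\beta W}\bar\mu\dd z_0=0$, which is the reweighting of free energy perturbation theory \cite{Zwanzig}. It follows that
\begin{equation}\label{rep}
\bCor(t)-\Cor(t)=\int_{\rset^{6n}}\Big(\big(A(\bar z_t)-A(z_t)\big)B(z_0)+G(z_0)\big(1-e^{\beta W(x_0)}\big)\Big)\bar\mu(z_0)\dd z_0\,.
\end{equation}

\subsection{A generalization estimate for the minimizer of \eqref{opt}}
We will bound the square of \eqref{rep} by a multiple of $\Loss(\eta)+P(\eta)$, where
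\[
\Loss(\eta):=\int_{\rset^{3n}}|r(x,\eta)|^2\mu_x(x)\dd x
\]
is the generalization error. The second tool shows that training makes this sum small.

\begin{theorem}\label{thm_gen}
Under the assumptions of Theorem~\ref{thm},
\[
\E\big[\Loss(\eta^\circ)+P(\eta^\circ)\big]=\mathcal O\Big(\frac1K+\frac{\lambda_1}K+\frac{\lambda_2}{K^2}\Big)\,.
\]
\end{theorem}

\section{Proofs of the theorems}\label{sec_proof}

\subsection{Proof of Theorem \ref{thm_gen}}
We argue in three steps, with the frequencies fixed in the first two:
\begin{description}
\item[\it Step 1] bounds the effect of one more data point;
\item[\it Step 2] uses symmetry to compare $\eta^\circ$ with any amplitudes independent of the data;
\item[\it Step 3] chooses these amplitudes and averages over the frequencies.
\end{description}

\begin{proof}
{\it Step 1 (One more point).} Let $x_{J+1}$ be a further independent sample from $\mu_x$, and let $\eta^+$ minimize
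\[
F^+(\eta):=F(\eta)+J^{-1}|r(x_{J+1},\eta)|^2\,.
\]
Both $F$ and $F^+$ are strongly convex, so their minimizers exist and are unique. Put $\delta:=\eta^\circ-\eta^+$ and $r^+:=r(x_{J+1},\eta^+)$. Then $r(x_{J+1},\eta^\circ)=r^++\Phi\delta$, where $\Phi$ is the linear map $\eta\mapsto D\bar v(x_{J+1};\eta)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Phi}
|\Phi\delta|^2\le\kappa K\|\delta\|_2^2\,,\qquad
\kappa:=\frac1K\sum_{k=1}^K\big(\alpha_1+\alpha_2|\omega_k|^2\big)\,.
\end{equation}

Recall that if $\zeta$ minimizes a function $H$, and $H-q$ is convex for a quadratic form $q$, then $H(\zeta+y)-H(\zeta)\ge q(y)$ for all $y$. Indeed, $h(s):=H(\zeta+sy)-H(\zeta)-s^2q(y)$ is convex with $h(0)=0$, so $h(1)\ge h(s)/s\ge-sq(y)\to0$ as $s\downarrow0$. Applied to $F$ and $F^+$, this gives
\[
F(\eta^+)-F(\eta^\circ)\ge\lambda_1\|\delta\|_2^2\,,\qquad
F^+(\eta^\circ)-F^+(\eta^+)\ge\lambda_1\|\delta\|_2^2+J^{-1}|\Phi\delta|^2\,.
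\]
Add the two inequalities, multiply by $J$ and use $J\lambda_1\ge K$ to get
\[
2K\|\delta\|_2^2\le|r^++\Phi\delta|^2-|r^+|^2-|\Phi\delta|^2\le2|r^+|\,|\Phi\delta|\,.
\]
With \eqref{Phi} this yields $|\Phi\delta|\le\kappa|r^+|$, and hence
\begin{equation}\label{loo}
|r(x_{J+1},\eta^\circ)|\le(1+\kappa)\,|r^+|\,.
\end{equation}

{\it Step 2 (Symmetry).} Let $\xi\in\cset^K$ depend only on the frequencies, and let $\E_{\{x_j\}}$ include $x_{J+1}$. Since $\eta^+$ is a symmetric function of $x_1,\dots,x_{J+1}$ and minimizes $F^+$,
\[
\E_{\{x_j\}}\big[|r^+|^2\big]
=\frac1{J+1}\E_{\{x_j\}}\Big[\sum_{j=1}^{J+1}|r(x_j,\eta^+)|^2\Big]
\le\frac J{J+1}\E_{\{x_j\}}\big[F^+(\xi)\big]\le\Loss(\xi)+\Reg(\xi)\,.
\]
The left side of \eqref{loo} has mean square $\E_{\{x_j\}}[\Loss(\eta^\circ)]$, because $\eta^\circ$ does not depend on $x_{J+1}$. Also $P(\eta^\circ)\le F(\eta^\circ)\le F(\xi)$, and $F(\xi)$ has mean $\Loss(\xi)+\Reg(\xi)$. Altogether,
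\begin{equation}\label{oracle}
\E_{\{x_j\}}\big[\Loss(\eta^\circ)+P(\eta^\circ)\big]\le2(1+\kappa)^2\big(\Loss(\xi)+\Reg(\xi)\big)\,.
\end{equation}

{\it Step 3 (Monte Carlo amplitudes).} Take $\xi_k:=\widehat v(\omega_k)/(K\rho(\omega_k))$. By \eqref{dom} we have $|\xi_k|\le M/K$. Since $M\le\tilde C$, it follows that $P(\xi)=0$ and
\begin{equation}\label{reg}
\Reg(\xi)\le\lambda_1M^2/K+\lambda_2M^4/K^2\,.
\end{equation}
For fixed $x$, the residual is an average of independent vectors,
\[
r(x,\xi)=\frac1K\sum_{k=1}^KY_k\,,\qquad
Y_k:=\frac{\widehat v(\omega_k)}{\rho(\omega_k)}\,De^{\ii\omega_k\cdot x}-Dv(x)\,.
\]
They have mean zero by Fourier inversion, and $|Y_k|^2\le4M^2\max(\alpha_1,\alpha_2)$ by \eqref{dom}. Jensen's inequality and the fourth moment bound in (iii) give
\[
(1+\kappa)^2\le Q:=\frac1K\sum_{m=1}^K\big(1+\alpha_1+\alpha_2|\omega_m|^2\big)^2\,,\qquad\E_\omega[Q]=\mathcal O(1)\,.
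\]
Each term of $Q$ involves a single frequency $\omega_m$. If $k\ne l$, then at least one of $k,l$ differs from $m$, so $\E_\omega[Q\,Y_k^*Y_l]=0$. Therefore, uniformly in $x$,
\begin{equation}\label{mc}
\E_\omega\big[Q\,|r(x,\xi)|^2\big]=\frac1{K^2}\sum_{k=1}^K\E_\omega\big[Q\,|Y_k|^2\big]=\mathcal O(K^{-1})\,.
\end{equation}
Integration against $\mu_x$ gives $\E_\omega[Q\,\Loss(\xi)]=\mathcal O(K^{-1})$. The theorem follows on taking $\E_\omega$ in \eqref{oracle} and using this bound and \eqref{reg}.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}
Two steps remain:
\begin{description}
\item[\it Step 1] turns \eqref{rep} into a bound valid for every network;
\item[\it Step 2] applies it to the trained network.
\end{description}

\begin{proof}
{\it Step 1 (A deterministic bound).} We claim that, for all frequencies and all $\eta\in\cset^K$,
\begin{equation}\label{det}
|\bCor(t)-\Cor(t)|^2=\mathcal O\big(\Loss(\eta)+P(\eta)\big)\,.
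\end{equation}
Both observables are bounded by $C^2$, so we may assume $P(\eta)\le1$. Then $|\bar v|\le\|\eta\|_1\le\tilde C+1$, and \eqref{W} gives $|W|\le w$ for a constant $w=\mathcal O(1)$. Consequently
\begin{equation}\label{ratio}
\bar\mu=\frac{e^{-\beta W}\mu}{\int e^{-\beta W}\mu\dd z}\le e^{2\beta w}\mu\,,\qquad
|1-e^{\beta W}|\le\beta e^{\beta w}|W|\,.
\end{equation}
The two vector fields differ by $(0,-\nabla W)$, and the exact one is $\Lambda$-Lipschitz. Gr\"onwall's inequality thus gives
\[
|\bar z_t-z_t|\le e^{\Lambda t}\int_0^t|\nabla W(\bar x_s)|\dd s\,.
\]
Since $z_0\mapsto\bar z_s$ preserves $\bar\mu$, the right side has $\bar\mu$-mean $te^{\Lambda t}\int|\nabla W|\,\bar\mu\dd z$. Insert this in \eqref{rep}, and use (iii), $|G|\le2C^2$ and \eqref{ratio}:
\[
|\bCor(t)-\Cor(t)|\le C^2e^{2\beta w}\int_{\rset^{3n}}\big(te^{\Lambda t}|\nabla W|+2\beta e^{\beta w}|W|\big)\mu_x\dd x\,.
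\]
By \eqref{W} and the product rule, $|W(x)|+|\nabla W(x)|=\mathcal O(|r(x,\eta)|)$. The Cauchy--Schwarz inequality now bounds the right side by $\mathcal O(\Loss(\eta)^{1/2})$, which proves \eqref{det}.

{\it Step 2 (Expectation).} Put $\eta=\eta^\circ$ in \eqref{det} and take expectations. Theorem~\ref{thm_gen} gives \eqref{main}. For $\lambda_1=KJ^{-1/2}$ and $\lambda_2=K^2J^{-1/2}$ the bound in \eqref{main} is $\mathcal O(K^{-1}+J^{-1/2})$, and \eqref{original} follows by Jensen's inequality.
\end{proof}

\begin{remark}
The quartic penalty plays no active role: the proof uses only that it is convex, nonnegative and small at $\xi$. No bound on $\nabla v_e$ is used, so quadratically growing confinement is allowed.
\end{remark}

\begin{remark}
Both theorems remain true for every $\tilde C>b:=\|\widehat v\|_{L^1}$, with constants that also depend on $\tilde C-b$. The condition $\tilde C\ge M$ served only to make $P(\xi)$ vanish. In general
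\[
P(\xi)\le\frac{(\|\xi\|_1-b)^2}{4(\tilde C-b)}\,,
\]
and the computation \eqref{mc}, with $Y_k$ replaced by $|\widehat v(\omega_k)|/\rho(\omega_k)-b$, gives $\E_\omega[Q\,P(\xi)]=\mathcal O(K^{-1})$.
\end{remark}

\end{document}
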